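# The sequence length necessary and sufficient to reconstruct quasi-normal phylogenetic networks of any level under the Jukes–Cantor model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phylogenetic networks describe evolutionary histories in which lineages merge as well as split. Bounds on the amount of sequence data needed to infer them have so far been limited to level-1 networks, whose cycles are disjoint. We give upper and lower bounds for a class of unbounded level, which we call *quasi-normal*. It contains all triangle-free level-1 networks and all normal networks with an outgroup. Under the Jukes–Cantor model with bounded parameters, a polynomial-time algorithm reconstructs every such network on $n$ taxa with high probability from $e^{O(h)}\log n$ sites. Here $h$ is the depth of the trees that remain when the reticulation edges are deleted. The algorithm needs no molecular clock, no genericity assumption and no knowledge of the parameters, and it is absolute fast converging at every fixed level. Conversely, $e^{\Omega(h)}\log n$ sites are necessary for every fixed edge length, however short. In particular, normal networks, unlike trees, admit no fast converging method.

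## 1 Introduction

Hybridization and gene transfer produce histories that no tree can represent. Phylogenetic networks record such events by *reticulations*, which are vertices with two parents. A basic question about any class of networks is how many aligned sites are needed to recover its members.

For trees, Erdős, Steel, Székely and Warnow [10] showed that the sufficient sequence length is governed by the *depth* of the tree, which is at most logarithmic in the number $n$ of taxa. Their method is therefore *fast converging*: polynomially many sites suffice when edge lengths lie in a fixed range. A fast converging method that is not told this range is called *absolute fast converging* [18]. When all edges are short enough, even $O(\log n)$ sites can suffice [8, 15].

For networks, Warnow, Tabatabaee and Evans [19] treated the level-1 case with homoplasy-free data. Frohn, Holtgrefe, van Iersel, Jones and Kelk [12] allowed homoplasy and gave a bound for level-1 networks under the CFN model, which is exponential in both the depth and the length of the longest cycle. They proposed extending the analysis to the Jukes–Cantor (JC) model and beyond level 1. Other work concerns identifiability from exact distributions. Level-1 networks are identifiable up to triangles, both generically [5, 13] and at every parameter value [4]. There are further results for level-2 networks [9], and for galled tree-child networks from concordance factors [1]. These results do not bound the sequence length.

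In this article we determine the required sequence length under the JC model, up to the constant in an exponent, for *quasi-normal* networks (Definition 2.1). The class includes the triangle-free level-1 networks and the binary members of the class $\mathfrak C_4$ of [1]. It also includes all binary normal networks [11, 20] with an outgroup, which need not be known. Its members can be non-planar, can have linearly many reticulations in one blob, and can contain hybrids of hybrids through any number of generations.

Our main result is that the required length is $e^{\Theta(h)}\log n$, where $h$ is a natural extension of the depth of a tree. Cycle lengths play no role. Table 1 lists some consequences. To our knowledge, these are the first finite-sample guarantees for reconstructing networks beyond level 1 from sequences.

| quasi-normal networks on $n$ taxa | sufficient | necessary |
|---|---|---|
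| depth at most $h$ | $e^{O(h)}\log n$ | $e^{\Omega(h)}\log n$ |
| level at most $\ell$ | $n^{O(\ell)}$ | $e^{\Omega(\ell)}\log n$ |
| random speciation and hybridization | $n^{O(1)}$ | |
| all | $e^{O(n)}$ | $e^{\Omega(n)}$ |

*Table 1: Number of sites for reconstruction with high probability, when edge parameters and inheritance probabilities lie in a fixed range. See Theorems 5.5 and 5.7 and Corollary 5.6. The first two rows are stated for $5\le h,\ell\le n/40$.*

The algorithm deletes leaves one at a time and then reinserts them, in the spirit of distance methods for normal networks [3]. It never subtracts the effect of a reticulation from the data, so errors do not accumulate. The main difficulty is to recognize a hybrid leaf from nearby leaves alone, even though its cycle may be too long to be seen.

We solve this with an inequality that holds on networks of every level (Lemma 3.3), and with an identity that gives the probability that a lineage passes through a given reticulation (Lemma 3.4). Several ingredients come from earlier work. We use the random cluster description of the model [16] and Lake's linear invariants [14]. Our statistic $\Delta$ is a rescaling of the trinet invariant of [4, 9]. Our statistic $\Pi$ is a variant of the Pfaffian invariant of CFN sunlets [6], and the proof of the inequality resembles arguments on non-intersecting paths [17].

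Section 2 introduces the networks and the model. Section 3 proves the identities and inequalities, and Section 4 describes the algorithm. Section 5 contains its analysis and the lower bound, with one longer proof deferred to Appendix A. Section 6 discusses open questions.

## 2 Preliminaries

### 2.1 Phylogenetic networks

All networks are binary and have a leaf set $X$ of size $n\ge3$. A *semi-directed network* is obtained from a rooted phylogenetic network by suppressing the root and undirecting all edges except the *reticulation edges*, which are those entering a reticulation. A *blob* is a maximal connected subgraph without cut-edges. The *level* is the largest number of reticulations in a blob.

Deleting the reticulation edges leaves a forest, whose trees we call *components*. The *top component* contains no reticulation, and every other component contains exactly one.

A network is (strongly) *tree-child* if each leaf and each reticulation is incident with one undirected edge, and each other vertex with at least two. These other vertices are the *tree vertices*. A tree vertex is a *branching vertex* if it has three undirected edges. Otherwise it is a parent of exactly one reticulation and is called an *attachment vertex*. A *lane* is a maximal undirected path whose interior vertices are all attachment vertices.

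A tree-child network can be *rooted* at any leaf $o$ of its top component, by directing each undirected edge away from $o$ or from the reticulation in its component. We keep calling these edges undirected. Every vertex counts as its own ancestor and descendant. A *tree descendant* is a descendant reached along undirected edges. A vertex $u$ *dominates* $v$ if every directed path from $o$ to $v$ contains $u$.

**Definition 2.1 (Quasi-normal network).** A tree-child network is *quasi-normal* if the parents of every reticulation satisfy the following.

- (Q1) They lie on different lanes.
- (Q2) If one is an ancestor of the other, then it dominates the other.

Condition (Q2) does not depend on the root. Indeed, let the parents be $u$ and $v$. The root can matter only if $u$ is in the top component. In that case the condition on $u$ says that all directed paths to $v$ leave the top component, or end in it, on the same side of $u$.

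Condition (Q1) excludes triangles, whose reticulation cannot be identified in general [7]. Condition (Q2) is automatic when both parents lie in one component, as they do in level-1 and galled networks. A rooted tree-child network is *normal* if no parent of a reticulation is an ancestor of the other parent. If its root is adjacent to a leaf (an *outgroup*), then both conditions hold.

**Definition 2.2 (Depth).** The *depth* of a tree-child network is the least $h$ such that every undirected edge, taken in either direction, starts an undirected path of at most $h$ edges that ends in a leaf or a reticulation.

For trees this is the depth of [10], up to an additive constant.

A *hybrid leaf* is a leaf adjacent to a reticulation, and a *cherry* is a pair of leaves with a common neighbor. Let $N$ be quasi-normal. A lowest component has no attachment vertices, so $N$ has a hybrid leaf or a cherry. If $N$ has a reticulation, then a highest one has its parents on different lanes of the top component. Hence the top component always has at least three leaves. It follows that $N$ is a star when $n=3$, and that the common neighbor of a cherry is a branching vertex.

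For $n\ge4$, we *delete* a hybrid leaf by removing it together with its reticulation and suppressing the two parents. We delete a leaf of a cherry by removing it and suppressing its neighbor. Neither operation puts attachment vertices from different lanes on one lane. Neither changes ancestry or domination among the remaining vertices. So the result is again quasi-normal.

### 2.2 The Jukes–Cantor model and partitions of the leaves

Each edge $e$ has a parameter $\theta(e)\in(0,1)$. Along $e$, the nucleotide is copied with probability $\theta(e)$ and is otherwise redrawn uniformly, so the mutation probability is $\frac34(1-\theta(e))$. The two edges entering a reticulation have inheritance probabilities $\gamma(e)\in(0,1)$ that sum to one, and we set $\gamma(e)=1$ for the other edges. The root state is uniform. The $k$ sites evolve independently, and each chooses its own parent at every reticulation.

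We use the following equivalent description. The *weight* of an edge is $\omega(e)=\gamma(e)\theta(e)$, and the weight of a path is the product of its edge weights. Independently, each vertex *picks* its incoming edge $e$ with probability $\omega(e)$, and picks no edge with the remaining probability. The *lineage* of a vertex is the upward path along picked edges. We write $s\sim t$ if the lineages of $s$ and $t$ meet. The classes of $\sim$ receive independent uniform nucleotides.

The law of $\sim$ does not depend on the root. Deleting a leaf gives the marginal model, with weights multiplied at suppressed vertices.

For vertices that need not be distinct, we define the *brackets*
$$[st]=\mathbb P(s\sim t),\qquad [stu]=\mathbb P(s\sim t\sim u),\qquad [stuv]=\mathbb P(s\sim t\sim u\sim v),$$
$$[st|uv]=\mathbb P(s\sim t\not\sim u\sim v).$$
We write $\pi(s,p)$ for the probability that the lineage of $s$ contains $p$.

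**Lemma 2.3.** *If $k\epsilon^2\ge108\log(n/\delta)$, then all brackets of leaves can be estimated to within $\epsilon$, with probability at least $1-\delta$, in time $O(n^4k)$.*

*Proof.* Identify the nucleotides with the Klein four-group. Let $\chi_1,\chi_2,\chi_3$ be its nontrivial characters, evaluated at the states of the leaves. Then
$$\mathbb E\,\chi_1(s)\chi_1(t)=[st],\qquad \mathbb E\,\chi_1(s)\chi_2(t)\chi_3(u)=[stu],$$
$$\mathbb E\,\chi_1(s)\chi_1(t)\chi_2(u)\chi_2(v)=[stuv]+[st|uv],$$
$$\mathbb E\,\chi_1(s)\chi_1(t)\chi_1(u)\chi_1(v)=[stuv]+[st|uv]+[su|tv]+[sv|tu].$$
Solving these equations expresses every bracket as the mean of a statistic with values in $[-3,3]$. Apply Hoeffding's inequality and a union bound over at most $4n^4$ brackets. ∎

The analysis depends on the network only through the following parameter.

**Definition 2.4.** Let $0<\eta\le1/2$. A quasi-normal network is *$\eta$-regular* if the following hold.

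- (R1) Every vertex picks no edge with probability at least $\eta$, and every reticulation edge has weight at least $\eta$.
- (R2) For every non-leaf vertex $p$ and undirected edge $e$ at $p$, some undirected path of weight at least $\eta$ starts at $p$ with $e$ and ends in a leaf or a reticulation.

In particular, every edge of such a network has weight at least $\eta$.

We write $f\lesssim g$ if $f\le\eta^{-c}g$ for an absolute constant $c$. We write $f\asymp g$ if $f\lesssim g$ and $g\lesssim f$. Throughout, $\epsilon=\eta^{C}$ and $\zeta=\sqrt\epsilon$. The absolute constant $C$ is chosen last, much larger than all constants hidden in $\lesssim$. Thus any conclusion of the form $1\lesssim\epsilon^{1/4}$ is a contradiction.

## 3 Invariants and inequalities

In this section $N$ is $\eta$-regular and rooted.

### 3.1 Sides and arms

Let $f$ be a bracket, viewed as a function of one argument $x$. Suppose that $x$ is not an ancestor of any other argument. Then no other lineage passes through $x$, and the event fails if $x$ picks no edge. Hence
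$$f(x)=\sum_{p\text{ parent of }x}\omega(px)f(p).\tag{1}$$
The same recursion holds for $f(x)=\pi(x,q)$ when $x\neq q$.

Call a vertex set $\mathcal A$ *closed* if it contains the parents of its members. If a closed set $\mathcal A$ contains all the other arguments, then iterating (1) gives
$$f(x)=\sum_{x'\in\mathcal A}\mu(x,x')f(x'),\tag{2}$$
where $\mu(x,x')$ is the probability that the lineage of $x$ first enters $\mathcal A$ at $x'$. A linear identity or inequality between such functions therefore only needs to be checked on $\mathcal A$.

If $s$ and $t$ are not descendants of $p$, then their lineages are independent of the pick of $p$. Letting $p$ pick no edge gives
$$\mathbb P(s\sim t\not\sim p)\ge\eta[st].\tag{3}$$

Let $e=pq$ be an undirected edge at a tree vertex $p$. We define the *side* $S(p,e)$ as follows. If $q$ is the parent of $p$, it is the set of non-descendants of $p$ (the *upper* side). If $q$ is a child of $p$, it is the set of vertices dominated by $q$ (a *lower* side). The sides of $p$ are disjoint, and together with $p$ they form a closed set.

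**Lemma 3.1.** *Let $p$ be a tree vertex.*

*(a) If $s\sim t$ for vertices in different sides of $p$, then $s\sim p$. Suppose that one argument $z$ of a bracket lies in a side of $p$, and all others lie in other sides or equal $p$. Then the bracket equals $[zp]$ times the bracket with $z$ replaced by $p$.*

*(b) If $s,t$ lie in the same side of $p$, then $\mathbb P(s\sim t\not\sim p)\ge\eta[st]$.*

*(c) If $t'$ lies in a side of $p$ and $s,t$ lie in other sides, then $[xs|tt']=[t'p]\,[xs|tp]$ for every vertex $x$.*

*Proof.* A lineage can leave a lower side only through $p$, and it never leaves the upper side. So the restrictions of $\sim$ to the sets $S(p,e)\cup\{p\}$ are determined by disjoint sets of picks, and they are joined only at $p$. This gives (a).

For the upper side, (b) is (3). For the lower side dominated by $q$, the event $s\sim t$ is independent of the pick of $q$, so we let $q$ pick no edge.

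For (c), we may assume by (2) that $x$ is $p$ or lies in a side of $p$. If $x$ is in the side of $t'$, both expressions vanish. Otherwise (a) applies. ∎

A *route* is a path that traverses reticulation edges only upward. An *arm* is a route that starts at a tree vertex with an undirected edge and ends in a leaf. An arm that starts downward ends in a tree descendant.

**Lemma 3.2.** *Let $e$ be an undirected edge at a tree vertex $p$.*

*(a) A route can leave $S(p,e)$ only through $e$. In particular, an arm that starts at $p$ with $e$ ends in $S(p,e)$.*

*(b) If a route from $q$ to $z$ has weight $\omega$, then $[sq]\ge\omega[sz]$ for every vertex $s$.*

*(c) There is a set $Z$ of one or two leaves, the ends of arms of weight at least $\eta^3$ that start at $p$ with $e$, such that $[sp]\le\eta^{-4}\max_{z\in Z}[sz]$ for every vertex $s$. We call $Z$ the* screen *of the side $S(p,e)$.*

*(d) If a lane $\Lambda$ does not contain $e$, then some arm of weight at least $\eta^5$ starts at $p$ with $e$ and uses no edge of $\Lambda$.*

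*Proof.* (a) Apart from the step along $e$, the side is closed under moving to a parent. It is also closed under moving to a child along an undirected edge, since that child has only one parent.

(b) It suffices to treat a single edge $q'q$ with child $q$. Resetting the pick of $q$ to this edge turns any configuration with $s\sim q'$ into one with $s\sim q$. The reset configuration has the law obtained by conditioning on that pick, so $[sq]\ge\omega(q'q)[sq']$. If the edge is undirected, resetting also turns $s\sim q$ into $s\sim q'$, which gives the inequality in the other direction.

(c) Follow the path given by (R2). If it ends in a leaf, take that leaf and apply (b) backward. Otherwise it ends in a reticulation $r$. Continue to each parent $u,v$ of $r$, and from there go down a path given by (R2). We have
$$[sr]\le\eta^{-1}([su]+[sv]).$$
This is clear for $s=r$, it follows from (1) for non-descendants of $r$, and so it holds for all $s$ by (2). Now apply (b) along the three undirected paths.

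(d) Follow the lane of $e$ to its end. If this end is a branching vertex, continue with a path given by (R2), in a direction in which $\Lambda$ does not lie. The weight so far is at least $\eta^2$. If we have reached a reticulation, go up to a parent that is not on $\Lambda$, which exists by (Q1). Repeat the procedure downward from there. ∎

Let $r$ be a reticulation with parents $u$ and $v$. By (Q2), $v$ lies in one of the two sides of $u$. We call this side *inner* and the other one *outer*, and we do the same at $v$. No side of $u$ or $v$ contains a descendant of $r$.

An *outer pair* for $r$ is a pair of leaves $(z,z')$ such that $z$ is in the outer side of $u$ and the inner side of $v$, while $z'$ is in the outer side of $v$ and the inner side of $u$. By Lemma 3.2(a), any two leaves taken from the outer screens of $u$ and $v$ form an outer pair.

An *inner leaf* of $u$ is the end of an arm of weight at least $\eta^5$ that starts with the inner edge of $u$ and uses no edge of the lane of $v$. It exists by (Q1) and Lemma 3.2(d), and it lies in the inner sides of both $u$ and $v$.

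### 3.2 Four-leaf statistics

For arbitrary vertices, define
$$\Delta(x;z,z')=[xz][xz']-\frac{[xzz']^2}{[zz']},\qquad E(w,x;z,z')=[wxzz']-\frac{[wzz'][xzz']}{[zz']},$$
$$\Pi(w,x;z,z')=[wz][xz']+[wz'][xz]-[wx][zz']-[wxzz']-[wz|xz']-[wz'|xz]+[wx|zz'].$$
The statistic $\Pi$ satisfies (1) in each argument, and $E$ satisfies it in $w$ and in $x$. Moreover, $\Pi$ is symmetric within each of its two pairs of arguments, and under exchanging the pairs. Direct substitution gives
$$\Pi(z,x;z,z')=0,\qquad \Pi(p,p;z,z')=2[pz][pz']-2[pzz'],\tag{4}$$
and hence $(\Pi+2E)(p,p;z,z')=2\Delta(p;z,z')$.

**Lemma 3.3.** *The function $W(w,x;z,z')=\Pi(w,x;z,z')+\frac3\eta[wx|zz']$ is nonnegative. If $z,z'$ are not descendants of $p$, then $W(p,p;z,z')\ge[pz][pz']+[zz']$.*

*Proof.* For such $z,z'$, (3) gives $[pp|zz']\ge\eta[zz']$. The second claim then follows from (4).

For the first claim, use induction along a topological order and consider the argument that comes last. If it occurs only once, (1) replaces it by its parents. If it occurs in both pairs, then $W=0$ by (4). Otherwise it occurs twice in one pair, and the second claim applies. ∎

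**Lemma 3.4.** *Let $r$ be a reticulation with parents $u,v$ and outer pair $(z,z')$, and let the leaf $y$ be a tree descendant of $r$. Put*
$$a=\omega(ur)\pi(y,r),\quad b=\omega(vr)\pi(y,r),\quad \alpha=[zu],\quad\beta=[z'v],\quad\lambda(x)=\frac{\pi(x,r)}{\pi(y,r)}.$$

*(a) We have $\Delta(y;z,z')=ab\alpha\beta(1-[uv])^2$.*

*(b) If $w$ is not a descendant of $r$, then $\Pi(w,y;z,z')=E(w,y;z,z')=[wy|zz']=0$.*

*(c) For every vertex $x$,*
$$\lambda(x)=\frac{(\Pi+2E)(x,y;z,z')}{2\Delta(y;z,z')}.$$

*Proof.* (a) Put $\rho=[uv]$. By (1) and Lemma 3.1(a),
$$[yz]=\alpha(a+b\rho),\quad [yz']=\beta(a\rho+b),\quad [zz']=\alpha\beta\rho,\quad [yzz']=(a+b)\alpha\beta\rho.$$
Now use $(a+b\rho)(a\rho+b)-(a+b)^2\rho=ab(1-\rho)^2$.

(b) By (1) and symmetry, it suffices to prove the three equalities with $u$ in place of $y$. The leaves $z,z'$ lie in different sides of $u$, so $z\sim z'$ implies $z\sim u$. This gives $[wu|zz']=E(w,u;z,z')=0$.

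For $\Pi$, we may assume by (2) that $w$ is $u$ or lies in a side of $u$. Then one of $z,z'$, say $z$, is the only argument in its side. By Lemma 3.1(a) and (4),
$$\Pi(w,u;z,z')=[zu]\,\Pi(w,u;u,z')=0.$$

(c) The non-descendants of $r$ and the path from $r$ to $y$ form a closed set. If $x$ is a non-descendant, both sides vanish by (b). If $x$ is on the path, then $\lambda(x)=1/\pi(y,x)$. By (1) and (4),
$$(\Pi+2E)(x,y;z,z')=2\pi(y,x)\Delta(x;z,z')=\frac{2\Delta(y;z,z')}{\pi(y,x)}.$$
Now apply (2). ∎

The next lemma gives access to the hidden vertex $u$, as though it were a leaf.

**Lemma 3.5.** *In the setting of Lemma 3.4, let $w$ be a leaf in the inner sides of both $u$ and $v$.*

*(a) Put $R=\frac{[yzz']}{[zz']}[wz]-[wyz]$ and $D=[wz|yz'][wz]-R[wzz']$. Then $D\ge\eta^2b\beta[wz]^2$ and $R^2/D=b/\beta$.*

*(b) For $\{s,t\}=\{z,w\}$, put*
$$\Psi_s(x)=[xs|yt]-\frac b\beta\Big([xs|z't]-\lambda(x)[ys|z't]\Big).$$
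*Then $\Psi_s(x)=0$ if $x$ is on the path from $r$ to $y$, and $\Psi_s(x)=a[xs|ut]$ if $x$ is not a descendant of $r$.*

*Proof.* (a) Put $A=[uw]$ and $T=[uvw]$. By (1) and Lemma 3.1(a),
$$[wz]=\alpha A,\quad[wzz']=\alpha\beta T,\quad[wyz]=\alpha(aA+bT),\quad[wz|yz']=\alpha\beta b(A-T).$$
Hence $R=\alpha b(A-T)$ and $D=\alpha^2\beta b(A-T)^2$. Finally, $A-T\ge\eta A$ by Lemma 3.1(b) applied at $v$.

(b) Let $x$ be on the path. Then $x\sim s$ and $y\sim t$ force all four vertices to be related to $r$, so $[xs|yt]=0$. Also $[xs|z't]=\lambda(x)[ys|z't]$ by (1).

Now let $x$ be a non-descendant of $r$. Then $\lambda(x)=0$ and $[xs|yt]=a[xs|ut]+b[xs|vt]$. By Lemma 3.1(c), $[xs|z't]=\beta[xs|vt]$. ∎

## 4 The Leaf Elimination Method

Hats denote estimates, obtained by substituting the estimated brackets into the formulas above. A ratio $m=[xzz']/[zz']$ is estimated by the ratio of the estimates, truncated to $[0,1]$, or by $0$ if the estimated denominator is not positive. If the brackets have error at most $\epsilon$, then
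$$|\hat m-m|\,[zz']\le2\epsilon.\tag{5}$$
Since $[wzz']\le[zz']$, the estimates of $\Delta$, $E$ and $\Pi$ have error $O(\epsilon)$, even when $[zz']$ is tiny.

Our first ingredient is a pair of tests. In both, $X$ denotes the current leaf set.

**Hybrid test.** A leaf $x$ passes if there are sets $Z,Z'\subseteq X\setminus\{x\}$, each of size one or two, such that the following hold for all $z\in Z$, $z'\in Z'$ and $w,w'\in X\setminus\{x\}$.

- (T1) $\hat\Delta(x;z,z')\ge\eta^{13}$.
- (T2) The estimates of $\Pi(w,x;z,z')$, $E(w,x;z,z')$ and $[wx|zz']$ are at most $\zeta$ in absolute value.
- (T3) $\widehat{[zz']}\,\widehat{[xw|zw']}\le\zeta+\eta^{-4}\sum_{z''\in Z'}\big(\widehat{[wz'']}+\widehat{[w'z'']}\big)$, and the same holds with $(z,Z)$ and $(z',Z')$ exchanged.

**Cherry test.** Two leaves $x,y$ pass if $\widehat{[xs|yt]}\le\epsilon$ for all $s,t\in X\setminus\{x,y\}$.

Our second ingredient finds where a deleted hybrid leaf $x$ attaches to the remaining network $N'$. We root $N'$ at a leaf $o$ of its top component. For each undirected edge $e$ at a vertex $p$, we define a number $G(p,e)$ from a few *witness* leaves of $N'$. Every witness that lies in a lower side of a tree vertex $p$ and is used as a representative of that side must be a tree descendant of $p$.

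- If $p$ is a branching vertex, choose one representative $s_1,s_2,s_3$ of each side, with $\widehat{[s_1s_2s_3]}\ge\eta^{10}$. If $s_1\in S(p,e)$, set $G(p,e)=[xs_1|s_2s_3]$, and similarly for the other two edges.
- If $p=u$ is a parent of a reticulation $r$, choose $y,z,z',w$ as in Lemma 3.5, with $z$ and $w$ representing the two sides of $u$, such that
$$\hat\Delta(y;z,z')\ge\eta^{13},\qquad\widehat{[wz]}\ge\eta^{9},\qquad\widehat{[wz']}\le\eta^{-9}\big(\widehat{[zz']}+2\epsilon\big).\tag{6}$$
Set $G(p,e)=\Psi_s(x)$, where $s\in\{z,w\}$ lies in $S(p,e)$. Estimate $\lambda(x)$ by Lemma 3.4(c). Estimate $b/\beta$ by Lemma 3.5(a), truncated to $[0,\eta^{-14}]$.
- If $p$ is a reticulation, set $G(p,e)=\lambda(x)$, using the witnesses of either parent.
- If $p=o$, set $G(p,e)=[xo]$.

Let $H(q)$ be the sum of $G(q,e)$ over the undirected edges $e$ from $q$ to its children. If $q$ is an attachment vertex, add the value $\lambda(x)$ of its reticulation child.

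**Algorithm 1: Locate$(N',x)$.**

1. Mark each undirected edge $e=pq$, with child $q$, for which $\hat G(p,e)\ge\epsilon^{1/4}$ and $\hat H(q)\le\epsilon^{1/2}$.
2. If two edges are marked, return them.
3. Otherwise let $pq$ be the marked edge. Among the tree vertices $p'$ that dominate $p$, take the highest one whose incoming edge $e'$ satisfies $\hat G(p',e')\ge\epsilon^{1/4}$. Return $pq$ and $e'$.

We can now state the main algorithm. It reports failure whenever a required choice does not exist.

**Algorithm 2: Leaf Elimination (LE).** The input is an alignment of length $k$ and an error probability $\delta$.

1. Put $\epsilon=\sqrt{108\log(n/\delta)/k}$ and $\eta=\epsilon^{1/C}$. Estimate all brackets of leaves.
2. While more than three leaves remain, do the following. If some leaf passes the hybrid test, remove it. Otherwise find a pair $x,y$ that passes the cherry test, named so that $\max_s\widehat{[xs]}\le\max_s\widehat{[ys]}$, where $s$ ranges over the other remaining leaves. Remove $x$ and record $y$.
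3. Start from the star on the last three leaves and reinsert the removed leaves in reverse order. Attach a cherry leaf to the pendant edge of its recorded partner. Attach a hybrid leaf below a new reticulation whose parents subdivide the two edges returned by Locate.

**Proposition 4.1.** *The LE method uses $O(n^4k+n^8)$ arithmetic operations.*

*Proof.* There are fewer than $n$ rounds. In each round, the hybrid test examines $O(n^5)$ triples $(x,Z,Z')$ and $O(n^2)$ pairs $(w,w')$. The cherry test and the search for witnesses are cheaper, since a tree-child network has $O(n)$ vertices. ∎

## 5 Performance of the LE method under the Jukes–Cantor model

In Lemmas 5.1–5.4 we assume that all brackets of leaves have been estimated to within $\epsilon$.

**Lemma 5.1.** *In an $\eta$-regular network with at least four leaves, a leaf passes the hybrid test if and only if it is a hybrid leaf.*

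The proof is the most technical one and is given in Appendix A.

**Lemma 5.2.** *In an $\eta$-regular network with at least four leaves and no hybrid leaf, a pair passes the cherry test if and only if it is a cherry.*

*Proof.* If $x,y$ form a cherry, then $x\sim s$ and $y\sim t$ force both $x$ and $y$ to be related to their common neighbor. So $[xs|yt]=0$.

Conversely, suppose that $x$ and $y$ have distinct neighbors $p$ and $p'$. Root the network at a third leaf. By symmetry, assume that $p'$ is not a descendant of $p$. By (R2), the child of $p$ other than $x$ has a tree descendant $s\in X$ with $\pi(s,p)\ge\eta^2$. With probability at least $\eta^4$, the lineages of $x$ and $s$ both end at $p$. This event depends only on the picks of descendants of $p$.

It therefore suffices to find a leaf $t\neq y$ that is not a descendant of $p$ and has $[yt]\gtrsim1$, since then $[xs|yt]\gtrsim1$. Let $\Lambda$ be the lane containing the edge that enters $p$. If $\Lambda$ also contains the edge entering $p'$, then $p$ is a descendant of $p'$, and we take $t$ from the upper screen of $p'$. Otherwise we take the end of an arm that starts upward from $p'$ and avoids $\Lambda$. By Lemma 3.2, in both cases $t$ lies in the upper sides of $p$ and $p'$, and $[yt]\gtrsim1$. ∎

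**Lemma 5.3.** *Let $N'$ be obtained from $N$ by deleting a hybrid leaf $x$, and suppose that both networks are $\eta$-regular. Then Locate$(N',x)$ returns the two edges that are subdivided by the parents of the deleted reticulation.*

*Proof.* The root of $N'$ is a valid root of $N$, and ancestry and domination among the vertices of $N'$ are the same in both networks. So the results of Section 3 apply in $N$ to witnesses chosen in $N'$.

*Witnesses exist.* At a branching vertex, leaves from the three screens give $[s_1s_2s_3]\ge\eta^9$. At an attachment vertex $u$, take $y$ from (R2), take $z,z'$ from the outer screens, and let $w$ be an inner leaf of $u$. Since $1-[uv]\ge\eta$ by (3), Lemma 3.4(a) gives $\Delta(y;z,z')\ge\eta^{12}$. Moreover, $[wz]\ge\eta^8$ and
$$[wz']\le\eta^{-5}[uz']\le\eta^{-8}[zz'].$$
Thus (6) holds.

*The estimates of $G$ and $H$ have error $\lesssim\epsilon$.* Any witnesses satisfying (6) have $a,b,\alpha,\beta,[wz],\Delta\gtrsim1$. So $\lambda(x)\lesssim1$ is estimated with error $\lesssim\epsilon$.

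In Lemma 3.5(a) we have $D\gtrsim1$, and by (5) the errors in $R$ and $D$ are $\lesssim\epsilon/[zz']$. Together with the truncation, this shows that the error in $b/\beta$ is $\lesssim\min\{1,\epsilon/[zz']\}$. In $\Psi_s$, this number multiplies a quantity whose absolute value is $\lesssim[z't]$. By (6), $[z't]\lesssim[zz']+\epsilon$, which proves the claim.

*The meaning of $G$ and $H$.* Let $p$ be a tree vertex of $N'$. Let $\mathcal A$ consist of $p$, its sides in $N$ and, if $p$ is an attachment vertex, the path from $r$ to $y$. This set is closed. Let $s$ be the representative of $S(p,e)$.

By Lemmas 3.1(c) and 3.5(b), the value of $G(p,e)$ at $x'\in\mathcal A$ is zero unless $x'\in S(p,e)$. In that case it is $\asymp\mathbb P(x'\sim s\not\sim p)\asymp[x's]$, by Lemma 3.1(a) and (b). Hence (2) gives
$$G(p,e)\asymp\sum_{x'\in S(p,e)}\mu(x,x')\,[x's].\tag{7}$$

Suppose that $e$ leads to a child. Then $s$ is a tree descendant of $p$ with $[sp]\gtrsim1$, so $[x's]\asymp[x'p]=\pi(x',p)$ by Lemma 3.2(b). Thus $G(p,e)\asymp F(p,e)$, where $F(p,e)$ is the probability that the lineage of $x$ reaches $p$ through $e$ without visiting a reticulation child of $p$. The relation $G\asymp F$ is immediate when $p$ is a reticulation or the root. Adding up the ways of reaching a non-root vertex $q$, we obtain $H(q)\asymp\pi(x,q)$.

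*Steps 1 and 2.* From now on, let $u,v$ be the parents of the deleted reticulation, named so that $v$ is not an ancestor of $u$. By (Q1), they subdivide distinct edges $e_u,e_v$ of $N'$.

Any other edge $e=pq$ has $F(p,e)\le\pi(x,q)$, and so it is not marked. The edges $e_u$ and $e_v$ have $F\ge\eta^3$. The lower end of $e_v$ is not an ancestor of $x$, so $e_v$ is marked. Likewise, $e_u$ is marked unless $u$ is an ancestor of $v$.

*Step 3.* If only $e_v$ is marked, then $u$ dominates $v$ by (Q2), and hence dominates $x$. The lower end $q$ of $e_u$ is then a tree vertex that dominates the upper end of $e_v$.

The vertex $u$ lies in the upper side of $q$, and the representative $s$ of that side has $[us]\ge[qs]\gtrsim1$. The lineage of $x$ goes directly to $u$ with probability at least $\eta^2$. So (7) gives $G(q,e_u)\gtrsim1$.

Every higher candidate $p'$ dominates $u$ and $x$. The lineage of $x$ therefore cannot first enter the corresponding set $\mathcal A$ in the upper side of $p'$, and (7) gives $G(p',e')=0$. Thus Step 3 selects $e_u$. ∎

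Deleting leaves creates long edges, so we must check that regularity is preserved. For a network $N$ of depth $h$, put
$$\eta(N)=\tfrac12\,\gamma_{\min}\,(1-\theta_{\max})\,\theta_{\min}^{\,h},$$
where the extremes are taken over all edges.

**Lemma 5.4.** *Let $N$ be quasi-normal and let $\eta\le\eta(N)$. Then every step of the LE method removes a hybrid leaf or a leaf of a cherry, and all resulting networks are $\eta$-regular.*

*Proof.* We use induction on the number of steps. The network $N$ is $\eta$-regular, and (R1) is preserved by deletions. By Lemmas 5.1 and 5.2, each step applied to an $\eta$-regular network is of the stated kind.

For a cherry $x,y$, the two maxima compared by the algorithm are $\gtrsim1$, and their ratio is the ratio of the two pendant weights. Hence the retained pendant edge has at least $1-\eta$ times the weight of the deleted one.

To verify (R2), view the edges of the current network as paths in $N$. Call an oriented undirected edge $(p,q)$ of $N$ *active* if it is part of a current edge whose end on the side of $p$ is not a leaf. An active edge was also active at all earlier steps.

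Put $\sigma=(1-\eta)\theta_{\min}$. Suppose that $(p,q)$ is active and starts an undirected path of $N$ with $j$ edges that ends in a leaf or a reticulation. We claim that it starts a surviving path of this kind with weight at least $\sigma^j$.

This is clear for $j=1$. Otherwise let $q'$ be the next vertex of the path. If $qq'$ survives, then $(q,q')$ is active, and we apply induction on $j$. If not, then at some earlier step $q$ was the common neighbor of a cherry, and the pendant edge through $q'$ was deleted. At that time $(q,q')$ was active, so this pendant edge had weight at least $\sigma^{j-1}$. The retained pendant edge had weight at least $(1-\eta)\sigma^{j-1}$. It does not contain $pq$, since $(p,q)$ is active, and it survives as long as $pq$ does. Preceding it by $pq$ proves the claim.

Finally, $(1-\theta_{\min})\theta_{\min}^h\le1/h$, so $\eta h\le1/2$. Therefore $\sigma^h\ge\theta_{\min}^h/2\ge\eta$, which gives (R2). ∎

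We arrive at the main result.

**Theorem 5.5.** *There is an absolute constant $C_0$ with the following property. Suppose that $k$ sites evolve under the JC model on a quasi-normal network $N$ with $n$ leaves and depth $h$. If*
$$k\ \ge\ \left(\frac{2}{\gamma_{\min}(1-\theta_{\max})\,\theta_{\min}^{\,h}}\right)^{C_0}\log\frac n\delta,$$
*then the LE method returns $N$ with probability at least $1-\delta$.*

*Proof.* Take $C_0=2C+7$. Then the value of $\eta$ computed in Step 1 is at most $\eta(N)$. By Lemma 2.3, all brackets are estimated to within $\epsilon$ with probability at least $1-\delta$.

On this event, Lemma 5.4 shows that Step 2 reduces $N$ to a star through $\eta$-regular networks. By Lemma 5.3, Step 3 reverses each deletion. The same estimates serve in all rounds, so no further union bound is needed. ∎

To describe typical networks, we use a random process like the one for ranked tree-child networks [2]. Start with an outgroup joined to one ingroup species. When there are $j$ ingroup species, either a uniformly chosen one splits, or a uniformly chosen pair produces a new hybrid species. The sequence of event types is arbitrary and fixed in advance. The parents of each hybrid are contemporaries, so the resulting network is normal. It can have up to $n-3$ reticulations.

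**Corollary 5.6.** *Suppose that all edge parameters and inheritance probabilities lie in a fixed compact subset of $(0,1)$. Then the LE method succeeds with probability $1-o(1)$ from*

*(a) $e^{O(h)}\log n$ sites on quasi-normal networks of depth $h$;*

*(b) $n^{O(\ell)}$ sites on quasi-normal networks of level $\ell\ge1$;*

*(c) $n^{O(1)}$ sites on the random networks just described.*

*If instead the mutation probabilities lie in $[1/\log n,\ \log\log n/\log n]$ and $\gamma_{\min}\ge1/\log n$, then polylogarithmically many sites suffice in (c), and in (b) for fixed $\ell$.*

*Proof.* Take $\delta=1/n$ in Theorem 5.5. Part (a) is immediate, and for the other claims it remains to bound the depth.

(b) Suppose that a blob $B$ contains an attachment vertex of a lane $\Lambda$, but neither end of $\Lambda$. Then $\Lambda$ enters and leaves $B$ through cut-edges, so the highest vertex of $B$ is on $\Lambda$. Both parents of a highest reticulation of $B$ are joined to this vertex by undirected paths in $B$. They therefore lie on $\Lambda$, contradicting (Q1).

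So the attachment vertices of $\Lambda$ lie in at most two blobs, and by (Q1) each blob contributes at most $\ell$ of them. Hence every lane has at most $2\ell+1$ edges. A component has at most $n+1$ vertices of degree one. By always branching toward the part with fewer of them, we reach one within $\log_2(n+1)+1$ lanes. Thus $h=O(\ell\log n)$.

(c) At each split, regard one of the two products as the old species. Each species is then an undirected path that ends in a leaf. It starts at the outgroup, at a reticulation, or on another such path. It takes part in the $j$-th event with probability at most $2/j$, independently of the other events. By a Chernoff bound and a union bound, all these paths have length $O(\log n)$ with high probability. Hence $h=O(\log n)$. ∎

The exponential dependence on the depth cannot be avoided by any method.

**Theorem 5.7.** *Let $\theta\in(0,1)$ and $m\ge3$, and suppose that $M=\lfloor(n-1)/(m+4)\rfloor\ge16$. Consider the normal networks on $n$ taxa with an outgroup, level $m$ and depth $m+2$, in which every edge has parameter $\theta$ and all inheritance probabilities are $1/2$. Any method that reconstructs each of them with probability at least $1/2$ requires*
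$$k\ \ge\ \frac{(1-\theta)^2}{128}\,e^{(1-\theta^2)m/4}\,\log M .$$

*Proof.* A *ladder* consists of two paths $t,u_0,u_1,\dots,u_m,y$ and $t,v_0,v_1,\dots,v_m,z$, where $y$ and $z$ are leaves. Leaves $y_0$ and $z_0$ are attached to $u_0$ and $v_0$. For each $1\le i\le m$, a reticulation with parents $u_i,v_i$ carries a hybrid leaf.

Take a caterpillar tree with $n-M(m+3)$ leaves, one of which is the outgroup. Replace $M$ of the other leaves by the tops $t$ of disjoint ladders, and call the result $N_0$. Obtain $N_j$ by exchanging the labels $y$ and $z$ in the $j$-th ladder. All these networks are of the stated kind. They are distinct, because the exchange alters the length of the undirected path from $y_0$ to $y$.

Let $P_j$ be the distribution of one site on $N_j$. It is obtained from $P_0$ by exchanging the states of $y$ and $z$ in the $j$-th ladder. In that ladder, let $I$ be the first index $i\ge1$ at which $u_i$ and $v_i$ have the same state.

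Condition on $I\le m$ and on the states of all vertices that are not descendants of $u_{I}$ or $v_{I}$ further down the two paths. The remaining process is symmetric under exchanging the two paths below $u_I$ and $v_I$. This exchange fixes the hybrid leaves and swaps $y$ and $z$. At each index, the two states agree with conditional probability at least $(1-\theta^2)/4$. Therefore
$$d_{\mathrm{TV}}(P_j,P_0)\le\mathbb P(I>m)\le e^{-(1-\theta^2)m/4}.$$

All transition probabilities along a pendant edge lie in $[(1-\theta)/4,\,1]$, so $P_j/P_0\le16/(1-\theta)^2$. Consequently,
$$\mathrm{KL}(P_j\|P_0)\le\sum\frac{(P_j-P_0)^2}{P_0}\le\frac{32}{(1-\theta)^2}\,e^{-(1-\theta^2)m/4}.$$
By Fano's inequality, identifying a uniformly random $j\in\{1,\dots,M\}$ with probability $1/2$ requires
$$k\max_j\mathrm{KL}(P_j\|P_0)\ge\tfrac12\log M-\log2\ge\tfrac14\log M.$$
The theorem follows. ∎

Since $\log n=O(\log M\cdot\log m)$, this gives the lower bounds in Table 1. In particular, quasi-normal networks of depth at most $h(n)$ admit a fast converging method if and only if $h(n)=O(\log n)$. Taking $m$ proportional to $n$ shows that normal networks require exponentially many sites in the worst case.

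## 6 Discussion

For quasi-normal networks under the JC model, the required sequence length is determined by the depth of the components. Long cycles and large numbers of reticulations cause no difficulty in themselves. What does cause difficulty is a long lane whose only side branches are hybrids, because these can conceal which lane is which.

In the networks of Theorem 5.7, every vertex is within bounded distance of a leaf, and every displayed tree has bounded depth. So neither of these quantities controls the sequence length. The theorem also holds for arbitrarily short edges, so the logarithmic phase known for trees [8, 15] does not extend to all normal networks.

The constant $C_0$ is large and we have not optimized it, so the LE method should be viewed as a theoretical construction. Our bounds in terms of the level leave a gap, and we do not know whether $e^{O(\ell)}n^{O(1)}$ sites suffice. It is also open whether Theorem 5.5 extends to all triangle-free tree-child networks. Finally, Lemma 2.3 uses the four states and the full symmetry of the JC model. The CFN and Kimura models, rate variation across sites and incomplete lineage sorting would each need further ideas.

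## References

1. E. S. Allman, C. Ané, H. Baños and J. A. Rhodes. Beyond level-1: identifiability of a class of galled tree-child networks. arXiv:2504.21116, 2025.
2. F. Bienvenu, A. Lambert and M. Steel. Combinatorial and stochastic properties of ranked tree-child networks. *Random Structures & Algorithms* 60, 2022.
3. M. Bordewich, K. T. Huber, V. Moulton and C. Semple. Recovering normal networks from shortest inter-taxa distance information. *J. Math. Biol.* 77, 2018.
4. J. Brits, N. Holtgrefe, L. van Iersel and S. Martin. On tree-network distinguishability and full identifiability of phylogenetic networks. arXiv:2607.12919, 2026.
5. M. Casanellas, J. Fernández-Sánchez, E. Gross, B. Hollering and S. Sullivant. Phylogenetic networks evolving under equivariant models. arXiv:2612.22781, 2026.
6. J. Cummings et al. The Pfaffian structure of CFN phylogenetic networks. Preprint, 2023.
7. B. Currie et al. Semialgebraic conditions for identifying triangles in phylogenetic networks. arXiv:2606.26673, 2026.
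8. C. Daskalakis, E. Mossel and S. Roch. Evolutionary trees and the Ising model on the Bethe lattice: a proof of Steel's conjecture. *Probab. Theory Related Fields* 149, 2011.
9. A. K. Englander et al. Identifiability of phylogenetic level-2 networks under the Jukes–Cantor model. Preprint, 2025.
10. P. L. Erdős, M. A. Steel, L. A. Székely and T. J. Warnow. A few logs suffice to build (almost) all trees (I). *Random Structures & Algorithms* 14, 1999.
11. A. Francis. "Normal" phylogenetic networks may be emerging as the leading class. *J. Theoret. Biol.* 614, 2025.
12. M. Frohn, N. Holtgrefe, L. van Iersel, M. Jones and S. Kelk. Bounds on the sequence length sufficient to reconstruct binary level-1 phylogenetic networks under the CFN model. arXiv:2511.22736, 2025.
13. E. Gross, L. van Iersel, R. Janssen, M. Jones, C. Long and Y. Murakami. Distinguishing level-1 phylogenetic networks on the basis of data generated by Markov processes. *J. Math. Biol.* 83, 2021.
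14. J. A. Lake. A rate-independent technique for analysis of nucleic acid sequences: evolutionary parsimony. *Mol. Biol. Evol.* 4, 1987.
15. E. Mossel. Phase transitions in phylogeny. *Trans. Amer. Math. Soc.* 356, 2004.
16. E. Mossel and M. Steel. A phase transition for a random cluster model on phylogenetic trees. *Math. Biosci.* 187, 2004.
17. J. R. Stembridge. Nonintersecting paths, Pfaffians, and plane partitions. *Adv. Math.* 83, 1990.
18. T. Warnow, B. M. E. Moret and K. St. John. Absolute convergence: true trees from short sequences. *Proc. SODA*, 2001.
19. T. Warnow, Y. Tabatabaee and S. N. Evans. Advances in estimating level-1 phylogenetic networks from unrooted SNPs. *J. Comput. Biol.* 32, 2025.
20. S. J. Willson. Properties of normal phylogenetic networks. *Bull. Math. Biol.* 72, 2010.

## Appendix A. Proof of Lemma 5.1

### A.1 Hybrid leaves pass the test

Let $x$ be adjacent to a reticulation with parents $u,v$, and let $Z,Z'$ be their outer screens. Lemma 3.4(a) gives $\Delta(x;z,z')\ge\eta^{12}$, which implies (T1). Lemma 3.4(b) implies (T2).

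For (T3), put $f(w')=\mathbb P(z\sim w'\not\sim u)=[zw']-[zuw']$. By (1),
$$[xw|zw']\le[uw|zw']+[vw|zw']\le f(w')+[vw].$$
By Lemma 3.2(c), $[vw]\le\eta^{-4}\sum_{z''\in Z'}[wz'']$.

It remains to show that $[zz']f(w')\le\eta^{-3}[w'z']$. By (2), we may assume that $w'$ is $u$ or lies in a side of $u$. Then $f(w')=0$ unless $w'$ is in the outer side. In that case $f(w')\le[zw']\le\eta^{-3}[uw']$, and
$$[zz'][uw']\le[uz'][uw']=[w'z'].$$
The symmetric inequality follows in the same way, and the term $\zeta$ absorbs the estimation errors.

### A.2 Other leaves fail the test

Suppose that $x$ passes with the sets $Z,Z'$, and that its neighbor $p$ is a tree vertex. Root $N$ at a leaf other than $x$, and let $c$ be the other child of $p$. Let $P$ be a downward undirected path of weight at least $\eta$ from $c$ to a leaf $y$, where possibly $y=c$. We choose a closed set $\mathcal A$ and further leaves as follows.

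- If $c$ is not a reticulation, let $\mathcal A$ consist of $P$ and the non-descendants of $c$. Take $w$ from the upper screen of $p$.
- If $c$ is a reticulation with parents $p$ and $v$, let $\mathcal A$ consist of $P$, $v$ and the sides of $v$. The lower side of $p$ is $\{x\}$, so its inner side is the upper one. Let $w$ be an inner leaf of $p$, and take $t$ from the outer screen of $v$. Note that $p$, $x$ and $w$ lie in the inner side of $v$.

In both cases $w$ is not a descendant of $p$, and $[wx]\gtrsim1$.

Fix $z\in Z$ and $z'\in Z'$. Put
$$g(s,s')=[ps][ps']+[ss']-2[pss'].$$
We have $g(z,z')\ge\Delta(p;z,z')$ and $\Delta(x;z,z')=\pi(x,p)^2\Delta(p;z,z')$. Hence (T1) gives
$$g(z,z')\gtrsim1,\qquad[pz][pz']\gtrsim1.\tag{8}$$

**Step 1: moving both lineages into $\mathcal A$.** If two distinct vertices are not both in $\mathcal A$, then one of them is outside $\mathcal A$ and is not an ancestor of the other. Starting from $(z,z')$, we apply (1) to such a vertex for as long as possible. This yields nonnegative weights $\nu(s,s')$ of total mass at most one, such that
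$$f(z,z')=\sum\nu(s,s')f(s,s')$$
for every function $f$ used below. In each pair that occurs, either $s,s'\in\mathcal A$ or $s=s'$. Neither vertex is $p$ or $x$, because both children of $p$ lie in $\mathcal A$. So there are three types of pairs.

- Type I: neither vertex is a descendant of $p$.
- Type II: both are descendants of $c$. They are then equal or both on $P$.
- Type III: one vertex $s_0$ is on $P$, and the other is a non-descendant $s\in\mathcal A$ of $p$.

For type I, (1) and Lemma 3.3 give
$$W(y,x;s,s')\ge\pi(y,p)\pi(x,p)\,W(p,p;s,s')\gtrsim[ps][ps']+[ss'].$$
For type II, (3) and the lower bound on the weight of $P$ give $[wx|ss']\ge\eta^2[wx]\gtrsim1$.

The functions $W(y,x;\cdot,\cdot)$ and $[wx|\cdot\,\cdot]$ are nonnegative, and by (T2) they are $\lesssim\zeta$ at $(z,z')$. Therefore
$$\sum_{\text{type I}}\nu(s,s')\big([ps][ps']+[ss']\big)\lesssim\zeta,\qquad\sum_{\text{type II}}\nu(s,s')\lesssim\zeta.\tag{9}$$

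Note that $g(p,s)=0$ for all $s$. If $c$ is not a reticulation, then (1) shows that $g$ vanishes on pairs of type III. Then (9) gives $g(z,z')\lesssim\zeta$, contradicting (8). From now on $c$ is a reticulation.

**Step 2: the pairs of type III.** Put $a=\omega(pc)$, $b=\omega(vc)$ and $\beta=[tv]$. For $s\in\mathcal A\setminus P$, put
$$\bar\nu(s)=\sum_{s_0\in P}\big(\nu(s_0,s)+\nu(s,s_0)\big)\,\pi(s_0,c).$$
Suppose that $s=v$ or that $s$ is in the outer side of $v$. By (1) and Lemma 3.1,
$$[wx|s_0s]\ge\pi(s_0,c)\,b\,[vs]\,\eta[wx]\qquad\text{and}\qquad[ps]\le[vs].$$
So (T2) implies that the sum of $\bar\nu(s)([ps]+[vs])$ over these $s$ is $\lesssim\zeta$.

Let $A$, $B$ and $T$ be the sums of $\bar\nu(s)[ps]$, $\bar\nu(s)[vs]$ and $\bar\nu(s)[pvs]$ over the remaining $s$, which lie in the inner side of $v$. Write $f\approx f'$ if $|f-f'|\lesssim\zeta$. By (9) and the bound just proved, only these remaining pairs matter in the following identities, which we evaluate using (1) and Lemma 3.1(a):
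$$[zz']\approx aA+bB,\qquad[xzz']\approx\pi(x,p)(aA+bT),$$
$$[tzz']\approx\beta(aT+bB),\qquad[txzz']\approx\pi(x,p)\,\beta(a+b)T,$$
$$\pi(z,c)[vz']+\pi(z',c)[vz]\approx B.\tag{10}$$
The first four give
$$[zz']\,E(t,x;z,z')\approx-\pi(x,p)\,\beta ab\,(A-T)(B-T).$$
We have $A-T\ge\eta A$ by Lemma 3.1(b) at $v$, and $B-T\ge\eta B$ by (3) at $p$. Hence (T2) yields $AB\lesssim\zeta$.

On the remaining pairs we also have
$$[ps_0][ps]\le\pi(s_0,c)[ps],\qquad g(s_0,s)=\pi(s_0,c)\,b\,g(v,s)\le\pi(s_0,c)\big([pv][ps]+[vs]\big).$$
So, up to errors $\lesssim\zeta$, we have $[pz][pz']\le A$ and $g(z,z')\le[pv]A+B$. By (8), it follows in turn that $A\gtrsim1$, that $B\lesssim\zeta$, and that $[pv]\gtrsim1$.

Finally, $\pi(z,c)[pz']+\pi(z',c)[pz]\ge A$. Together with (10), we have shown that every pair $(z,z')\in Z\times Z'$ satisfies
$$[pv]\gtrsim1,\qquad[zz']\gtrsim1,\qquad\pi(z,c)+\pi(z',c)\gtrsim1,\qquad\pi(z,c)[vz']+\pi(z',c)[vz]\lesssim\zeta.\tag{11}$$

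**Step 3: a violation of (T3).** Fix one such pair. Since (T3) is symmetric, we may assume that $\pi(z,c)\gtrsim1$. Applying (11) to $(z,z'')$ gives $[vz'']\lesssim\zeta$ for every $z''\in Z'$.

Since $[pv]\gtrsim1$, the inner screen of $v$ contains a leaf $w_1$ with $[w_1p]\gtrsim1$, and hence $[w_1x]\gtrsim1$. Both $w_1$ and $t$ belong to screens of $v$. So Lemma 3.2(b) gives
$$[w_1z'']+[tz'']\lesssim\zeta\qquad\text{for every }z''\in Z'.$$
In particular $w_1\ne x$, because $[xz']\gtrsim1$ by (T1). Also $t\ne x$, because $t$ is in the outer side of $v$.

On the other hand, by (2) and Lemma 3.1,
$$[xw_1|zt]\ \ge\ \pi(z,c)\,b\,[xw_1|vt]\ \ge\ \pi(z,c)\,b\,\beta\,\eta\,[xw_1]\ \gtrsim\ 1.$$
For the leaves $w_1$ and $t$, the left-hand side of (T3) is therefore $\gtrsim1$, while its right-hand side is $\lesssim\zeta$. This contradiction completes the proof. ∎
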